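\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\braket}[1]{\left\langle #1\right\rangle}

\title{\textbf{A converse to Lata{\l}a's argument}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lata{\l}a's argument derives replica symmetry from an exponential moment of the overlap. We prove a converse. Consider a Gaussian Hamiltonian on a finite set, with arbitrary covariance $K$ and arbitrary reference measure. Let $W_\beta$ be the normalized partition function, so that $\Delta(\beta)=-\E\log W_\beta$ is the error of the annealed formula. After restriction to a nonrandom set of measure at least $e^{-C(1+\Delta(\beta_0))}$, we have
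\begin{align*}
\log\E W_\beta^p&\le C(1+\Delta(\beta_0))&&\text{if }p>1,\ p\beta^2<\beta_0^2,\\
\E\log\langle e^{\lambda K(\sigma^1,\sigma^2)}\rangle_\beta&\le C(1+\Delta(\beta_0))&&\text{if }\beta_0/2\le\beta<\beta_0,\ 0\le\lambda<(\beta_0-\beta)^2.
\end{align*}
The constants do not depend on the model, and both ranges are optimal. Thus truncated replica coupling characterizes the interior of the annealed phase, and the truncated second moment method always reaches $\beta_c/\sqrt2$. The same method shows that every uniformly integrable Gaussian multiplicative chaos satisfies Kahane's energy condition with any exponent below $1/2$, outside a set of arbitrarily small measure. For the SK model with an external field, or any other deterministic term, we show that the replica-symmetric formula forces the quadratic-coupling estimate with half of the sufficient strength, up to $o(N)$ and after a disorder-dependent restriction.
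\end{abstract}

\section{Model and main results}

We work with a general Gaussian spin system. Let $(\Sigma,\mu)$ be a probability space, let $x:\Sigma\to\R^n$ be bounded and measurable, and let $g$ be a standard Gaussian vector in $\R^n$. The Hamiltonian and its covariance are
\[
H(\sigma):=g\cdot x(\sigma),\qquad K(\sigma,\tau):=x(\sigma)\cdot x(\tau).
\]
Every centered Gaussian field on a finite set has this form. For $\beta\ge0$ and a set $A$ with $\mu(A)>0$, put
\[
W_{\beta,A}:=\frac1{\mu(A)}\int_A e^{\beta H(\sigma)-\frac{\beta^2}2K(\sigma,\sigma)}\,\mu(d\sigma),
\qquad
\Delta_A(\beta):=-\E\log W_{\beta,A}\ge0.
\]
We write $\braket{\cdot}_{\beta,A}$ for the average over independent replicas $\sigma^1,\sigma^2$ from the corresponding Gibbs measure on $A$, and $K_{12}:=K(\sigma^1,\sigma^2)$. The index $A$ is omitted when $A=\Sigma$.

If $K(\sigma,\sigma)$ is constant, then $\Delta(\beta)=\log\E Z-\E\log Z$, where $Z$ is the usual partition function. In the Sherrington--Kirkpatrick (SK) model without field, this is $N$ times the error of the replica-symmetric formula with $q=0$.

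Lata{\l}a's argument (see \cite[Chapter 1]{Tal}) and the quadratic replica coupling of Guerra and Toninelli \cite{GT} bound such errors through an exponential moment of the overlap. Kusuoka and Nakajima \cite{KN1} asked whether the restriction $\beta<1/2$ in Lata{\l}a's argument is inherent in the method. They showed that for the SK model it is not, by combining a coupled free energy with the Kearns--Saul inequality. After Lopatto \cite{Lop} identified the replica-symmetric phase, they obtained the error $O(1/N)$ in the whole strict Almeida--Thouless region \cite{KN2}. The relation between replica symmetry and coupled replicas in the SK model was studied earlier in \cite{Gue06} and \cite[Chapter 13]{Tal}.

These results concern a mean-field covariance and a product reference measure. Here we ask the question of \cite{KN1} for all models at once: how much of the high-temperature phase can replica coupling miss? One adjustment is needed. An atom of tiny mass and huge variance hardly changes $\Delta$, but makes the moments of $W_\beta$ of order $p>1$ arbitrarily large. We therefore allow a nonrandom set of configurations to be discarded, and charge for it. For $p>1$ and $\lambda\ge0$, define
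\begin{align*}
\mathcal M_p(\beta)&:=\inf_A\left\{\log\frac1{\mu(A)}+\frac{\log\E W_{\beta,A}^p}{p(p-1)}\right\},\\
\mathcal L(\beta,\lambda)&:=\inf_A\left\{\log\frac1{\mu(A)}+\Delta_A(\beta)+\frac12\E\log\braket{e^{\lambda K_{12}}}_{\beta,A}\right\}.
\end{align*}
All terms are nonnegative, by Jensen's inequality and $\braket{K_{12}}_{\beta,A}\ge0$. The last term of $\mathcal L$ is the coupled free energy of \cite{GT,KN1}. The quantity $\mathcal M_2(\sqrt\lambda)=\mathcal L(0,\lambda)$ is the truncated second moment, and involves only $\mu$ and $K$. For $0\le\beta<\beta_0$, set
\[
\lambda_*(\beta,\beta_0):=
\begin{cases}
\beta_0^2/2-\beta^2,&\beta\le\beta_0/2,\\
(\beta_0-\beta)^2,&\beta\ge\beta_0/2.
\end{cases}
\]
We call the model \emph{homogeneous} if a group acts transitively on $\Sigma$ by measurable maps preserving $\mu$ and $K$.

\begin{theorem}\label{thm:main}
Let $0\le\beta<\beta_0$.
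\begin{enumerate}
\item[(a)] If $p>1$ and $p\beta^2<\beta_0^2$, then, with $C=C(p,\beta/\beta_0)$,
\begin{equation}\label{eq:moment}
\Delta(\beta)\le\mathcal M_p(\beta)\le C\,(1+\Delta(\beta_0)).
\end{equation}
\item[(b)] If $0\le\lambda<\lambda_*(\beta,\beta_0)$, then, with $C=C(\beta/\beta_0,\lambda/\beta_0^2)$,
\begin{equation}\label{eq:coupling}
\Delta\bigl(\sqrt{\beta^2+\lambda}\,\bigr)\le\mathcal L(\beta,\lambda)\le C\,(1+\Delta(\beta_0)).
\end{equation}
The set $A$ that gives the upper bound can be chosen so that also
\begin{equation}\label{eq:latala}
\log\E\braket{e^{\lambda K_{12}/2}}_{\beta,A}\le C\,(1+\Delta(\beta_0)).
\end{equation}
\item[(c)] If the model is homogeneous, the upper bounds hold with $A=\Sigma$. Moreover, for $0<m<1<p$ and $p\beta^2\le m\beta_0^2$,
\begin{equation}\label{eq:homog}
\frac{\log\E W_\beta^p}{p-1}\le\frac{\log\E W_{\beta_0}^m}{m-1}.
\end{equation}
\end{enumerate}
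The lower bounds in \eqref{eq:moment} and \eqref{eq:coupling} hold for all $\beta,\lambda\ge0$ and $p>1$.
\end{theorem}

The lower bounds are the familiar direction, and the upper bounds are the converse. Estimate \eqref{eq:latala} has the form originally used by Lata{\l}a. Since no constant depends on $\Sigma$, $\mu$, $K$ or $n$, the theorem applies to any sequence of models.

\begin{corollary}\label{cor:critical}
For a sequence of models indexed by $N$, let
\[
\beta_c:=\sup\{\beta:\Delta(\beta)=O(1)\},\qquad
\beta_{(p)}:=\sup\{\beta:\mathcal M_p(\beta)=O(1)\}.
\]
Then $\beta<\beta_c$ if and only if $\mathcal L(\beta,\lambda)=O(1)$ for some $\lambda>0$, and
\begin{equation}\label{eq:critical}
\frac{\beta_c}{\sqrt p}\le\beta_{(p)}\le\beta_c\qquad\text{for every }p>1.
\end{equation}
The same statements hold with $o(N)$ in place of $O(1)$ throughout.
\end{corollary}

\begin{remark}\label{rem:sharp}
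An estimate for the reference measure alone thus always reaches $\beta_c/\sqrt2$, and replica coupling restarted from the Gibbs measure loses nothing. The ranges $p\beta^2<\beta_0^2$ and $\lambda<\lambda_*$ cannot be extended beyond their endpoints, as the random energy model shows (Section~\ref{sec:optimal}). Homogeneous models include every Hamiltonian $\sum_Ic_Ig_I\prod_{i\in I}\sigma_i$ on the uniform cube with independent standard Gaussians $g_I$. In particular they include all zero-field mixed and multi-species Ising models, convex or not. For these, \eqref{eq:critical} holds for the untruncated moments.
\end{remark}

We next allow $q\ne0$. Let $\Sigma_N=\{-1,1\}^N$, let $V_N:\Sigma_N\to\R$ be any deterministic function, and let $\beta>0$ and $q=q_N\in[0,1]$. With independent standard Gaussians $(g_{ij})$ and $(z_i)$, consider the path
\[
H_t(\sigma):=V_N(\sigma)+\frac{\beta\sqrt t}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+\beta\sqrt{(1-t)q}\sum_{i=1}^Nz_i\sigma_i,\qquad0\le t\le1.
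\]
For nonempty $B\subset\Sigma_N$, let $F_t(B):=\E\log\sum_{\sigma\in B}e^{H_t(\sigma)}$, and let $\braket{\cdot}_{t,B}$ be the Gibbs average on $B$. Again we omit $B=\Sigma_N$. Put $R_{12}:=\sigma^1\cdot\sigma^2/N$, $Q_{12}:=R_{12}-q$, and
\[
\phi_N:=\frac{F_1}N,\qquad\phi_N^{\rm RS}:=\frac{F_0}N+\frac{\beta^2}4(1-q)^2.
\]
The choice $V_N=h\sum_i\sigma_i$ is the setting of \cite{KN1}, and a lattice Ising Hamiltonian gives the model of \cite{CGT}.

\begin{theorem}\label{thm:field}
Suppose that $\phi_N^{\rm RS}-\phi_N\to0$. For every $t\in[0,1)$ there are nonempty sets $A_N\subset\Sigma_N$, depending on the disorder, such that
\begin{equation}\label{eq:field}
\E\log\frac1{\braket{\one_{A_N}}_t}=o(N),\qquad
\E\log\braket{\exp\left(\frac{\beta^2(1-t)}4NQ_{12}^2\right)}_{t,A_N}=o(N).
\end{equation}
\end{theorem}

For comparison, the Gronwall argument of \cite{KN1}, which does not use the form of $V_N$, gives $\phi_N^{\rm RS}-\phi_N\to0$ as soon as $\E\log\langle e^{\lambda NQ_{12}^2}\rangle_0=o(N)$ for some $\lambda>\beta^2/2$. By Theorem~\ref{thm:field}, this hypothesis is necessary up to a factor $2$ and a truncation. Unlike Theorem~\ref{thm:main}, this is not an equivalence: we do not claim that the truncated estimate \eqref{eq:field} is sufficient.

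Our last result concerns infinite systems. Let $x_1,x_2,\dots$ be measurable real functions on a probability space $(\Sigma,\mu)$, not necessarily bounded. Define $K^{(n)}$ and $W^{(n)}_{\beta,A}$ from $x=(x_1,\dots,x_n)$. The martingale $(W_\beta^{(n)})_n$ is the total mass of a Gaussian multiplicative chaos.

\begin{theorem}\label{thm:chaos}
Suppose that $(W^{(n)}_{\beta_0})_n$ is uniformly integrable for some $\beta_0>0$. For every $\varepsilon\in(0,1)$ there is a set $A$ with $\mu(A)>1-\varepsilon$ such that $(W^{(n)}_{\beta,A})_n$ is bounded in $L^p$ whenever $p>1$ and $p\beta^2<\beta_0^2$. In particular,
\begin{equation}\label{eq:energy}
\sup_n\int_A\int_Ae^{\theta\beta_0^2K^{(n)}(\sigma,\tau)}\,\mu(d\sigma)\mu(d\tau)<\infty\qquad\text{for all }0\le\theta<\tfrac12.
\end{equation}
For each $\theta>1/2$ this conclusion fails in some example.
\end{theorem}

Kahane \cite{Kah} proposed the finiteness of this energy at $\theta=1/2$ as a criterion for nondegeneracy of the chaos, and Sato and Tamashiro \cite{ST} showed that the criterion is not exact. For general kernels, Shamov \cite{Sha} obtained polynomial moments of $K$ after a change of measure. We know of no earlier proof of an exponential moment in this generality.

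Truncated second moments are also a standard tool in detection problems, where a loss of $\sqrt2$ has been observed in particular models \cite{BMVVX,PWB}. For lattice directed polymers in bounded environments, Junk \cite{Junk} proved by a different method that weak disorder implies an $L^p$ bound for some $p>1$.

The main step of our proof is Proposition~\ref{prop:key}, which rests on Borell's reverse hypercontractivity. The idea of using that inequality to prove converses comes from information theory \cite{LHV}. Lemma~\ref{lem:chen} is due to Chen \cite{Chen}. In the proof of Theorem~\ref{thm:field} we also use Guerra's bound \cite{Gue03}, and the log-concavity of the disorder given one replica, as in \cite{AL,BM}.

\section{Proof of the main theorems}

For a random variable $U\ge0$, write $\|U\|_a:=(\E U^a)^{1/a}$ for $a>0$ and $\|U\|_0:=\exp\E\log U$. Let $g'$ be an independent copy of $g$, and let $g_\rho:=\rho g+\sqrt{1-\rho^2}\,g'$ for $\rho\in[0,1]$. We use two classical inequalities for nonnegative functions $u,v$ on $\R^n$. The first is reverse hypercontractivity \cite{Bor}, in the two-function form of \cite{MORSS}:
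\begin{equation}\label{eq:borell}
\E[u(g)v(g_\rho)]\ge\|u(g)\|_a\|v(g)\|_b\qquad\text{if }a,b\in[0,1),\ \rho^2\le(1-a)(1-b).
\end{equation}
The second is Nelson's inequality \cite{Nel}:
\begin{equation}\label{eq:nelson}
\bigl\|\E[v(g_\rho)\mid g]\bigr\|_2\le\|v(g)\|_p\qquad\text{if }1<p\le2,\ \rho^2\le p-1.
\end{equation}
Throughout, $p':=p/(p-1)$.

\subsection{Endpoint estimate}

In this subsection $x:\Sigma\to\R^n$ is only assumed to be measurable. Define
\[
W(y):=\int e^{x(\sigma)\cdot y-|x(\sigma)|^2/2}\,\mu(d\sigma),\qquad y\in\R^n.
\]
For some model-dependent $c$ we have $e^{-c(1+|y|)}\le W(y)\le e^{|y|^2/2}$. Hence the weights
\[
w_a(\sigma):=\left\|\frac1{W(x(\sigma)+g)}\right\|_a,\qquad0\le a<1,
\]
are positive and finite. A shift of the Gaussian measure gives, for every $\Phi\ge0$,
\begin{equation}\label{eq:shift}
\int\E\,\Phi(x(\sigma)+g)\,\mu(d\sigma)=\E[W(g)\Phi(g)].
\end{equation}

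\begin{proposition}\label{prop:key}
Let $0\le a<1<p$ and $0\le\rho\le\sqrt{(1-a)/p}$. For every measurable $A\subset\Sigma$,
\begin{equation}\label{eq:key}
\E\left(\int_Ae^{\rho\,x(\sigma)\cdot g-\rho^2|x(\sigma)|^2/2}\,\mu(d\sigma)\right)^p\le\int_Aw_a^{1-p}\,d\mu.
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi\ge0$ satisfy $\E\varphi(g)^{p'}=1$, and put $S(\sigma):=\E\varphi(\rho x(\sigma)+g)$. For fixed $\sigma$, apply \eqref{eq:borell} with
\[
u(y)=\frac1{W(x(\sigma)+y)},\qquad v(y)=\varphi(\rho x(\sigma)+y)^{p'},\qquad b=\frac1{p'}.
\]
This is allowed because $1-b=1/p$. We obtain
\[
w_a(\sigma)S(\sigma)^{p'}\le\E\,\frac{\varphi\bigl(\rho(x(\sigma)+g)+\sqrt{1-\rho^2}\,g'\bigr)^{p'}}{W(x(\sigma)+g)}.
\]
The integrand on the right depends on $(\sigma,g)$ only through $x(\sigma)+g$. Integrating in $\sigma$ and using \eqref{eq:shift}, we get
\[
\int w_aS^{p'}\,d\mu\le\E\varphi(g_\rho)^{p'}=1.
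\]
Let $I$ be the integral on the left side of \eqref{eq:key}. Another Gaussian shift and H\"older's inequality give
\[
\E[I\varphi(g)]=\int_AS\,d\mu
\le\left(\int w_aS^{p'}d\mu\right)^{1/p'}\left(\int_Aw_a^{1-p}d\mu\right)^{1/p}
\le\left(\int_Aw_a^{1-p}d\mu\right)^{1/p}.
\]
The supremum of the left side over $\varphi$ is $\|I\|_p$.
\end{proof}

The case $a=0$, $p=2$, $\rho^2=1/2$ reads
\begin{equation}\label{eq:KS}
\int_A\int_Ae^{K(\sigma,\tau)/2}\,\mu(d\sigma)\mu(d\tau)\le\sup_{\sigma\in A}\exp\E\log W(x(\sigma)+g).
\end{equation}
In Section~\ref{sec:field} this will produce a bound of Kearns--Saul type for a measure with no product structure.

\subsection{Moments of the partition function: Proof of \eqref{eq:moment} and \eqref{eq:homog}}\label{sec:moment}

We return to bounded $x$. The following bounds are cases of the convexity theorem of \cite{Chen}. We include the argument for convenience.

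\begin{lemma}\label{lem:chen}
For $p>1$, $k>0$, $\beta\ge0$ and $\mu(A)>0$,
\[
\Delta_A(\beta)\le\frac{\log\E W_{\beta,A}^p}{p(p-1)},\qquad
\log\|1/W_{\beta,A}\|_k\le(k+1)\Delta_A(\beta).
\]
\end{lemma}

\begin{proof}
Write $\log W_{\beta,A}=f(g)$, where $f$ is convex and Lipschitz. Set $\Lambda(r):=r^{-1}\log\E e^{rf(g)}$, so that $\Lambda(1)=0$. For a standard Brownian motion $B$ in $\R^n$ and a square-integrable progressively measurable process $v$, let
\[
G_v(r):=\E\left[f\Bigl(B_1+r\int_0^1v_s\,ds\Bigr)-\frac r2\int_0^1|v_s|^2ds\right].
\]
The variational formula of \cite{BD} states that $\Lambda(r)=\sup_vG_v(r)$ for $r>0$ and $\Lambda(r)=\inf_vG_v(r)$ for $r<0$. Each $G_v$ is convex, and $G_v(0)=-\Delta_A(\beta)$. Therefore
\[
G_v(1)\le-\frac{p-1}p\Delta_A(\beta)+\frac{\Lambda(p)}p,\qquad
-(k+1)\Delta_A(\beta)\le G_v(-k)+kG_v(1)\le G_v(-k).
\]
Take the supremum over $v$ in the first inequality and the infimum in the second.
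\end{proof}

Since $W_\beta\ge\mu(A)W_{\beta,A}$, we have
\begin{equation}\label{eq:restrict}
\Delta(\beta)\le\log\frac1{\mu(A)}+\Delta_A(\beta).
\end{equation}
Together with the lemma, this proves the lower bound in \eqref{eq:moment}.

For the upper bound, let $m\in(0,1)$ satisfy $p\beta^2\le m\beta_0^2$. We use Proposition~\ref{prop:key} for the map $\beta_0x$, with $a=1-m$ and $\rho=\beta/\beta_0$. Put $\delta:=\E W_{\beta_0}^m$. By \eqref{eq:shift} and Jensen's inequality,
\[
\int w_a^a\,d\mu=\delta\ge e^{-m\Delta(\beta_0)},\qquad\int w_a\,d\mu\le1.
\]
Define the nonrandom set
\[
A:=\{\sigma:w_a(\sigma)^a\ge\delta/2\}.
\]
H\"older's inequality gives $\delta/2\le\int_Aw_a^a\,d\mu\le\mu(A)^m$, and \eqref{eq:key} gives
\[
\mu(A)^p\,\E W_{\beta,A}^p\le\mu(A)\,(2/\delta)^{(p-1)/(1-m)}.
\]
With the choice $m=\max\{1/2,\,p\beta^2/\beta_0^2\}$, these two bounds imply
\begin{equation}\label{eq:explicit}
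\log\frac1{\mu(A)}\le\Delta(\beta_0)+2,\qquad
\frac{\log\E W_{\beta,A}^p}{p-1}\le\frac{\Delta(\beta_0)+2}{1-m}.
\end{equation}
This completes the proof of \eqref{eq:moment}.

Suppose now that the model is homogeneous. For each group element $\gamma$ there is an orthogonal matrix $O$ with $x\circ\gamma=Ox$, because $\gamma$ preserves $K$. Since $\gamma$ also preserves $\mu$, we have $W(Oy)=W(y)$, and hence $w_a\circ\gamma=w_a$. By transitivity, $w_a\equiv\delta^{1/a}$. Thus $A=\Sigma$, and \eqref{eq:key} becomes \eqref{eq:homog}.

\subsection{Uniform quadratic-coupling estimate: Proof of \eqref{eq:coupling} and \eqref{eq:latala}}

Let $H':=g'\cdot x$, and let $\E'$ denote expectation in $g'$ only. For $r\ge0$, set
\[
L_r:=\braket{e^{\sqrt r\,H'(\sigma)-\frac r2K(\sigma,\sigma)}}_{\beta,A}.
\]
Then
\begin{equation}\label{eq:split}
W_{\sqrt{\beta^2+r},\,A}\overset{\rm law}=W_{\beta,A}L_r,\qquad
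\E'L_r^2=\braket{e^{rK_{12}}}_{\beta,A}.
\end{equation}
Given $g$, we apply Lemma~\ref{lem:chen} with $p=2$ and with the Gibbs measure as reference measure. This yields
\[
\Delta_A\bigl(\sqrt{\beta^2+\lambda}\,\bigr)-\Delta_A(\beta)=-\E\log L_\lambda\le\frac12\E\log\braket{e^{\lambda K_{12}}}_{\beta,A}.
\]
In view of \eqref{eq:restrict}, the lower bound in \eqref{eq:coupling} follows.

For the upper bound, choose
\[
p:=\min\{2,\beta_0/\beta\},\qquad r:=\frac\lambda{p-1},\qquad\beta_1:=\sqrt{\beta^2+r},
\]
with $p=2$ if $\beta=0$. Since $\lambda_*(\beta,\beta_0)=(p-1)(\beta_0^2/p-\beta^2)$, the assumption $\lambda<\lambda_*$ means exactly that $p\beta_1^2<\beta_0^2$. Let $A$ be the set of Section~\ref{sec:moment} for the pair $(p,\beta_1)$. It equals $\Sigma$ in the homogeneous case. By \eqref{eq:explicit}, both $\log(1/\mu(A))$ and
\[
J:=\log\|W_{\beta_1,A}\|_p
\]
are at most $C(1+\Delta(\beta_0))$.

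The averaging operator in \eqref{eq:nelson} maps $y\mapsto e^{c\cdot y-|c|^2/2}$ to $y\mapsto e^{\rho c\cdot y-\rho^2|c|^2/2}$. Acting in the variable $g'$ with $\rho^2=p-1$, it therefore maps $L_r$ to $L_\lambda$. Hence $(\E'L_\lambda^2)^{p/2}\le\E'L_r^p$. We multiply by $W_{\beta,A}^p$, take expectations and use \eqref{eq:split} to find
\begin{equation}\label{eq:pair}
\left\|W_{\beta,A}\braket{e^{\lambda K_{12}}}_{\beta,A}^{1/2}\right\|_p\le e^J.
\end{equation}
The Gibbs average here is at least $1$, so $\|W_{\beta,A}\|_p\le e^J$. Lemma~\ref{lem:chen} then gives $\Delta_A(\beta)\le J/(p-1)$. By Jensen's inequality and \eqref{eq:pair},
\[
\frac12\E\log\braket{e^{\lambda K_{12}}}_{\beta,A}\le J+\Delta_A(\beta).
\]
All three terms in the definition of $\mathcal L$ are now bounded, which proves \eqref{eq:coupling}. Finally, H\"older's inequality, \eqref{eq:pair} and the second part of Lemma~\ref{lem:chen} give
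\[
\E\braket{e^{\lambda K_{12}/2}}_{\beta,A}\le\E\braket{e^{\lambda K_{12}}}_{\beta,A}^{1/2}
\le e^J\,\|1/W_{\beta,A}\|_{p'}\le e^{J+(p'+1)\Delta_A(\beta)}.
\]
This is \eqref{eq:latala}, and Theorem~\ref{thm:main} is proved.

\subsection{Critical temperatures: Proof of Corollary~\ref{cor:critical} and optimality}\label{sec:optimal}

If $\beta<\beta_c$, there is $\beta_0>\beta$ with $\Delta(\beta_0)=O(1)$, and \eqref{eq:coupling} gives $\mathcal L(\beta,\lambda)=O(1)$ for small $\lambda>0$. Conversely, such a bound gives $\beta<\sqrt{\beta^2+\lambda}\le\beta_c$. In the same way, the two sides of \eqref{eq:moment} give the two sides of \eqref{eq:critical}. The argument is unchanged for $o(N)$.

To justify Remark~\ref{rem:sharp}, let $\mu$ be uniform on $2^N$ points and $K(\sigma,\tau)=N\one_{\{\sigma=\tau\}}$. Put $\beta_0=\sqrt{2\log2}$. For sets with $\mu(A)=e^{-o(N)}$, Derrida's formula \cite{Der} (see also \cite{Tal}) states that
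\[
\frac1N\E\log\sum_{\sigma\in A}e^{bH(\sigma)}\longrightarrow f(b):=
\begin{cases}(\beta_0^2+b^2)/2,&0\le b\le\beta_0,\\ b\beta_0,&b\ge\beta_0.\end{cases}
\]
In particular $\Delta(\beta_0)=o(N)$. If $\mathcal M_p$ or $\mathcal L$ is $o(N)$, nearly optimal sets satisfy $\mu(A)=e^{-o(N)}$. Keeping only the diagonal terms, we have
\[
\E W_{\beta,A}^p\ge|A|^{1-p}e^{p(p-1)\beta^2N/2},\qquad
\braket{e^{\lambda K_{12}}}_{\beta,A}\ge e^{\lambda N}\frac{\sum_{A}e^{2\beta H}}{(\sum_{A}e^{\beta H})^2}.
\]
Thus $\mathcal M_p(\beta)=o(N)$ forces $p\beta^2\le\beta_0^2$. For $\beta<\beta_0$, the bound $\mathcal L(\beta,\lambda)=o(N)$ forces $\lambda\le2f(\beta)-f(2\beta)=\lambda_*(\beta,\beta_0)$.

\subsection{External field: Proof of Theorem~\ref{thm:field}}\label{sec:field}

For every nonempty deterministic $B\subset\Sigma_N$, Gaussian integration by parts gives the sum rule
\begin{equation}\label{eq:sumrule}
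\frac{d}{dr}F_r(B)=\frac{\beta^2N}4\left((1-q)^2-\E\braket{Q_{12}^2}_{r,B}\right).
\end{equation}
Fix $t\in[0,1)$, and set
\[
T:=\beta^2(1-t),\qquad F^*:=F_t+\frac{TN}4(1-q)^2,\qquad\psi(s):=\frac{sq}2+\frac{s^2}{4T}.
\]
By \eqref{eq:sumrule} and the hypothesis, $0\le F^*-F_1\le N(\phi_N^{\rm RS}-\phi_N)=o(N)$. Fix also $\varepsilon>0$ with $1/\varepsilon$ an integer, and let $\mathcal S:=\{jT\varepsilon:1\le j\le2/\varepsilon\}$.

The plan is to apply \eqref{eq:KS} to the Gibbs measure at time $t$, with $x(\sigma)=\sqrt s\,\sigma$. Guerra's bound will show that configurations for which the right side of \eqref{eq:KS} is too large cannot carry the replica-symmetric free energy.

\medskip
\noindent\textbf{Step 1: concentration given one replica.}
Let $\omega=((g_{ij}),(z_i))$. Let $z'$ be an independent standard Gaussian vector in $\R^N$, with expectation $\E'$. For $s\in\mathcal S$, define
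\[
Y_s^B(y):=\braket{\one_B(\sigma)e^{\sqrt s\,y\cdot\sigma-sN/2}}_t,\qquad Y_s:=Y_s^{\Sigma_N},
\]
\[
\ell_s(\sigma):=\log Y_s(\sqrt s\,\sigma+z'),\qquad d_s(\sigma):=\E'\ell_s(\sigma).
\]
Let $\E_\sigma$ be expectation in $\omega$ under the law whose density with respect to the Gaussian measure is proportional to $\langle\one_{\{\sigma\}}\rangle_t$. For every $\Phi\ge0$ we then have
\begin{equation}\label{eq:disint}
\E\braket{\one_B(\sigma)\Phi(\sigma,\omega)}_t\le\max_{\sigma\in B}\E_\sigma\Phi(\sigma,\omega).
\end{equation}
This density is log-concave, since its logarithm is an affine function minus the log-partition function. By the Bakry--\'Emery criterion and Herbst's argument \cite[Chapter 5]{Led}, a centered $M$-Lipschitz function $f$ of $(\omega,z')$ therefore satisfies $\E_\sigma\E'e^{f}\le e^{M^2/2}$.

We have $|\nabla_\omega H_t|\le\beta\sqrt N$, so $|\nabla_\omega\ell_s|\le2\beta\sqrt N$. Also $|\nabla_{z'}\ell_s|^2\le sN\le2\beta^2N$. With $\bar d_s(\sigma):=\E_\sigma d_s(\sigma)$, it follows that
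\begin{equation}\label{eq:herbst}
\E_\sigma\E'e^{\alpha(\ell_s(\sigma)-\bar d_s(\sigma))}\le e^{3\alpha^2\beta^2N},\qquad\alpha\in\R.
\end{equation}
Introduce the deterministic sets
\[
B_s:=\{\sigma:\bar d_s(\sigma)>N(\psi(s)+\varepsilon)\},\qquad B_*:=\Sigma_N\setminus\bigcup_{s\in\mathcal S}B_s.
\]

\medskip
\noindent\textbf{Step 2: the sets $B_s$ have smaller free energy.}
For nonempty deterministic $B$ and $0<m<1$, Guerra's one-step bound is
\begin{equation}\label{eq:guerra}
F_1(B)\le F^*+\frac1m\E\log\E'\,Y_s^B(z')^m+(1-m)N\psi(s).
\end{equation}
We recall its proof, since $V_N$ and $B$ are arbitrary. Put $u:=q+s/T$ and $s_r:=\beta^2(1-r)(u-q)$. For $r\in[t,1]$, let
\[
Z_r:=\sum_{\sigma\in B}e^{H_r(\sigma)+\sqrt{s_r}\,z'\cdot\sigma-s_rN/2},\qquad
\Psi(r):=\frac1m\E\log\E'Z_r^m.
\]
Given $\omega$, tilt the law of $z'$ by $Z_r^m/\E'Z_r^m$. Let $\nu^1$ average over $\omega$ and two replicas that share the same tilted $z'$. Let $\nu^0$ average over $\omega$ and two replicas with conditionally independent tilted copies of $z'$. Integration by parts in $\omega$ and in $z'$ gives, respectively, the two terms of
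\[
\Psi'(r)=\frac{\beta^2N}4\Bigl((1-q)^2-m\nu^0[Q_{12}^2]-(1-m)\nu^1[Q_{12}^2]\Bigr)+\frac{\beta^2N}2(1-m)(u-q)\nu^1[R_{12}].
\]
Since $Q_{12}^2-2(u-q)R_{12}=(R_{12}-u)^2-(u^2-q^2)$, we get
\[
\Psi'(r)\le\frac{\beta^2N}4\bigl((1-q)^2+(1-m)(u^2-q^2)\bigr).
\]
Integration over $[t,1]$ gives \eqref{eq:guerra}, because $T(u^2-q^2)/4=\psi(s)$.

Let $\alpha:=(1-m)/m$. H\"older's inequality, the identity $\E'Y_s(z')=1$ and a Gaussian shift give
\[
\bigl(\E'\,Y_s^B(z')^m\bigr)^{1/m}\le\E'\bigl[Y_s^B(z')Y_s(z')^{-\alpha}\bigr]=\braket{\one_B(\sigma)\,\E'e^{-\alpha\ell_s(\sigma)}}_t.
\]
Take $B=B_s$, if this set is nonempty. By Jensen's inequality, \eqref{eq:disint} and \eqref{eq:herbst}, the middle term on the right of \eqref{eq:guerra} is at most $-\alpha N(\psi(s)+\varepsilon)+3\alpha^2\beta^2N$. We choose $m$ so that $\alpha=\varepsilon/(6\beta^2)$. As $1-m\le\alpha$, we obtain
\[
F_1(B_s)\le F^*-cN,\qquad c:=\frac{\varepsilon^2}{12\beta^2}.
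\]

The sets $B_*$ and $B_s$ cover $\Sigma_N$, and their number does not depend on $N$. By Gaussian concentration, $F_1$ exceeds the largest of their free energies by $O(\sqrt N)$ at most. Hence $B_*$ is nonempty for large $N$, and $F_1(B_*)\ge F^*-o(N)$. By \eqref{eq:sumrule} for $B_*$, this says that
\begin{equation}\label{eq:good}
\E\log\frac1{\braket{\one_{B_*}}_t}+\frac{\beta^2N}4\int_t^1\E\braket{Q_{12}^2}_{r,B_*}dr=o(N).
\end{equation}

\medskip
\noindent\textbf{Step 3: construction of the set.}
Both terms in \eqref{eq:good} are nonnegative. We can therefore choose deterministic $r_N\to t$ with $\E\langle Q_{12}^2\rangle_{r_N,B_*}\to0$. Let $\pi$ be the Gibbs measure of $H_{r_N}$ on $B_*$. For every $D\subset\Sigma_N$,
\begin{equation}\label{eq:compare}
\pi(D)\le e^{\xi}\braket{\one_D}_t,\qquad
\xi:=2\max_\sigma|H_{r_N}(\sigma)-H_t(\sigma)|+\log\frac1{\braket{\one_{B_*}}_t}.
\end{equation}
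The maximum is over $2^N$ centered Gaussians of variance $o(N)$. With \eqref{eq:good}, this gives $\E\xi=o(N)$. Let
\[
E:=\{\sigma\in B_*:d_s(\sigma)>N(\psi(s)+2\varepsilon)\text{ for some }s\in\mathcal S\}.
\]
By Jensen's inequality, \eqref{eq:herbst} remains true with $d_s$ in place of $\ell_s$. Chernoff's bound and \eqref{eq:disint} then give $\E\braket{\one_E}_t\le|\mathcal S|e^{-cN}$. So $\pi(E)\to0$ in probability, by \eqref{eq:compare}.

Let $\bar\sigma\in\R^N$ be the mean of $\pi$. Both $(|\bar\sigma|^2/N-q)^2$ and the $\pi$-average of $(\sigma\cdot\bar\sigma/N-q)^2$ are at most $\langle Q_{12}^2\rangle_{r_N,B_*}$. Consequently, for
\[
A:=\{\sigma\in B_*\setminus E:\sigma\cdot\bar\sigma\ge N(q-\varepsilon)\},
\]
the event $\Omega_N:=\{\pi(A)\ge1/2,\ |\bar\sigma|^2\le N(q+\varepsilon)\}$ has probability tending to $1$. On this event, $\braket{\one_A}_t\ge e^{-\xi}/2$.

\medskip
\noindent\textbf{Step 4: the exponential moment.}
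We work on $\Omega_N$ and abbreviate $[f]:=\langle\one_A(\sigma^1)\one_A(\sigma^2)f\rangle_t$. Apply \eqref{eq:KS} to the Gibbs measure at time $t$, with $x(\sigma)=\sqrt s\,\sigma$. Since $d_s\le N(\psi(s)+2\varepsilon)$ on $A$, we obtain
\begin{equation}\label{eq:upper}
\bigl[e^{sNQ_{12}/2}\bigr]\le\exp\left(\frac{s^2N}{4T}+2\varepsilon N\right),\qquad s\in\mathcal S.
\end{equation}
For the other tail, let $\widetilde Q:=(\sigma^1-\bar\sigma)\cdot(\sigma^2-\bar\sigma)/N$. On $A\times A$ we have $\widetilde Q\le Q_{12}+3\varepsilon$. Every power of $\widetilde Q$ is a positive semidefinite kernel, so $[\widetilde Q^k]\ge0$ for all $k$. Therefore
\begin{equation}\label{eq:lower}
\bigl[e^{-sNQ_{12}/2}\bigr]\le e^{3\varepsilon sN/2}\bigl[e^{-sN\widetilde Q/2}\bigr]
\le e^{3\varepsilon sN/2}\bigl[e^{sN\widetilde Q/2}\bigr]
\le e^{6T\varepsilon N}\bigl[e^{sNQ_{12}/2}\bigr].
\end{equation}
Since $|Q_{12}|\le2$, some $s\in\mathcal S$ lies within $T\varepsilon$ of $T|Q_{12}|$. For this $s$,
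\[
\frac T4Q_{12}^2\le\frac{s|Q_{12}|}2-\frac{s^2}{4T}+\frac{T\varepsilon^2}4.
\]
Summing over $s\in\mathcal S$ and using \eqref{eq:upper} and \eqref{eq:lower}, we conclude that
\[
\bigl[e^{TNQ_{12}^2/4}\bigr]\le2|\mathcal S|\,e^{(2+7T)\varepsilon N}.
\]

Set $A_N:=A$ on $\Omega_N$, and $A_N:=\Sigma_N$ otherwise. Then
\begin{align*}
\E\log\frac1{\braket{\one_{A_N}}_t}&\le\E\xi+\log2,\\
\E\log\braket{e^{TNQ_{12}^2/4}}_{t,A_N}&\le(2+7T)\varepsilon N+2\E\xi+\log(8|\mathcal S|)+TN\,\mathbb P(\Omega_N^c).
\end{align*}
For fixed $\varepsilon$, every term on the right other than $(2+7T)\varepsilon N$ is $o(N)$. Letting $\varepsilon\to0$ sufficiently slowly with $N$ proves \eqref{eq:field}.

\subsection{Multiplicative chaos: Proof of Theorem~\ref{thm:chaos}}

Let $\sigma\sim\mu$ be independent of the Gaussian sequence $(g_k)$, and put $y_k:=\beta_0x_k(\sigma)+g_k$. Regarded as a function $W_n$ of the Gaussian sequence, $W^{(n)}_{\beta_0}$ is the density of $(y_1,\dots,y_n)$ with respect to the standard Gaussian measure. By uniform integrability, the law of $y=(y_k)_k$ is absolutely continuous with respect to the product Gaussian measure. Under the latter, the martingale $W_n$ converges. Hence $\sup_nW_n(y)<\infty$ almost surely, and for large $M$ the set
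\[
A:=\Bigl\{\sigma:\mathbb P\bigl(\sup_nW_n(y)\le M\,\big|\,\sigma\bigr)\ge\tfrac12\Bigr\}
\]
has measure greater than $1-\varepsilon$.

Let $0<p\beta^2<\beta_0^2$ and $a:=1-p\beta^2/\beta_0^2$. For every $n$, the weight $w_a$ of the map $\beta_0(x_1,\dots,x_n)$ is at least $2^{-1/a}/M$ on $A$. Proposition~\ref{prop:key} gives
\[
\sup_n\E\bigl(W^{(n)}_{\beta,A}\bigr)^p\le\left(\frac{2^{1/a}M}{\mu(A)}\right)^{p-1}.
\]
The case $p=2$ is \eqref{eq:energy}.

Finally, let $\mu$ be the uniform measure on the rays of the binary tree. Let the $x_k$ be the indicators of passing through the non-root vertices, listed generation by generation. The martingale is uniformly integrable when $\beta_0^2<2\log2$ \cite{KP}. For any $A$, the Cauchy--Schwarz inequality shows that the pairs in $A\times A$ that agree up to generation $j$ have measure at least $\mu(A)^22^{-j}$. If $\mu(A)>0$, the supremum in \eqref{eq:energy} is therefore infinite when $\theta\beta_0^2>\log2$. For $\theta>1/2$, some $\beta_0$ satisfies both conditions. This completes the proof.

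\begin{thebibliography}{99}
\small
\bibitem{AL} P.~M. Aronow and P. Lopatto, Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model, arXiv:2609.09103.
\bibitem{BMVVX} J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, \emph{IEEE Trans. Inform. Theory} 64 (2018).
\bibitem{Bor} C. Borell, Positivity improving operators and hypercontractivity, \emph{Math. Z.} 180 (1982).
\bibitem{BD} M. Bou\'e and P. Dupuis, A variational representation for certain functionals of Brownian motion, \emph{Ann. Probab.} 26 (1998).
\bibitem{BM} J. Boursier and J.-C. Mourrat, Free energy of non-convex multi-species Ising spin glasses with external fields, arXiv:2610.18350.
\bibitem{Chen} W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv preprint (2023).
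\bibitem{CGT} F. Comets, F. Guerra and F.~L. Toninelli, The Ising--Sherrington--Kirkpatrick model in a magnetic field at high temperature, arXiv:math/0501164.
\bibitem{Der} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} 24 (1981).
\bibitem{Gue03} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} 233 (2003).
\bibitem{Gue06} F. Guerra, The replica symmetric region in the Sherrington--Kirkpatrick mean field spin glass model. The Almeida--Thouless line, arXiv:cond-mat/0604674.
\bibitem{GT} F. Guerra and F.~L. Toninelli, Quadratic replica coupling in the Sherrington--Kirkpatrick mean field spin glass model, \emph{J. Math. Phys.} 43 (2002).
\bibitem{Junk} S. Junk, New characterization of the weak disorder phase of directed polymers in bounded random environments, \emph{Comm. Math. Phys.} 389 (2022).
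\bibitem{Kah} J.-P. Kahane, Sur le chaos multiplicatif, \emph{Ann. Sci. Math. Qu\'ebec} 9 (1985).
\bibitem{KP} J.-P. Kahane and J. Peyri\`ere, Sur certaines martingales de Benoit Mandelbrot, \emph{Adv. Math.} 22 (1976).
\bibitem{KN1} S. Kusuoka and S. Nakajima, A note on Lata{\l}a's argument in SK model, arXiv:2607.23427.
\bibitem{KN2} S. Kusuoka and S. Nakajima, A quantitative replica-symmetric bound for Sherrington--Kirkpatrick model in the entire de Almeida--Thouless region, arXiv:2608.23413.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{LHV} J. Liu, R. van Handel and S. Verd\'u, Second-order converses via reverse hypercontractivity, \emph{Math. Stat. Learn.} 2 (2019).
\bibitem{Lop} P. Lopatto, Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model, arXiv:2604.11921.
\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J.~E. Steif and B. Sudakov, Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality, \emph{Israel J. Math.} 154 (2006).
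\bibitem{Nel} E. Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12 (1973).
\bibitem{PWB} A. Perry, A.~S. Wein and A.~S. Bandeira, Statistical limits of spiked tensor models, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56 (2020).
\bibitem{ST} H. Sato and M. Tamashiro, Multiplicative chaos and random translation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994).
\bibitem{Sha} A. Shamov, On Gaussian multiplicative chaos, \emph{J. Funct. Anal.} 270 (2016).
\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vols.~I and II, Springer, 2011.
\end{thebibliography}

\end{document}
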